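\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\XS}{\mathcal{X}_S}
\newcommand{\XT}{\mathcal{X}_T}
\newcommand{\XRA}{\mathcal{X}_{RA}}
\newcommand{\Uset}{\mathcal{U}}

\title{Reach-Avoid MPC under Fast Sampling: A Short Proof of Safe Arrival
and of Recursive Feasibility up to Arrival}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This letter gives a short proof of the guarantees of Ding, Bhave and Deka
for sampled-data reach-avoid model predictive control on a compact domain.
The terminal set is defined by an exponential guidance-barrier function with
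a bounded admissible feedback. If the first problem is feasible, and the
sampling period is small relative to the barrier value at the end of the
first plan, then some policy reaches the target safely and keeps the problem
feasible, with predictions stopped at the target. If the terminal set can
also be maintained from inside the target, the unmodified problem is
feasible at every step. The proof needs one application of uniform
continuity, and the feedback need not be continuous. The original proof
relies on both restrictions, and two examples show that neither can be
dropped.
\end{abstract}

\section{Introduction}

Model predictive control (MPC) chooses its input by solving a constrained
finite-horizon problem at each sampling instant. In a reach-avoid task it
must bring the state to a target without leaving a safe set. A guarantee for
such a controller has two parts: the successive problems stay feasible, and
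the state does arrive.

Both parts are usually obtained from a terminal set with its own feedback
\cite{michalska,scokaert}. Exponential control guidance-barrier functions
(ECGBFs) \cite{xue} provide such sets, and they can be built by backstepping
\cite{backstepping}. Ren et al.\ \cite{ren} use a discrete-time version as a
terminal constraint and prove feasibility and arrival. The effect of
sampling is studied in \cite{breeden} for barrier functions and in \cite{wu}
for ECGBFs. Ding, Bhave and Deka \cite[Theorem~2]{source} treat sampled-data
MPC for a continuous-time plant with input constraints. They compare the
held feedback with the continuously updated one, bound the drift by the
Gr\"onwall--Bellman inequality, apply the comparison lemma, and finish with
an induction over optimal control sequences.

We give a shorter route. The contributions are as follows.
\begin{itemize}
\item We use the ECGBF inequality only at the sampled state. The derivative
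of the barrier function then has a \emph{constant} lower bound during the
hold. This removes the Gr\"onwall estimate, the comparison lemma and the
Lipschitz condition on the feedback.
\item We construct one trajectory that reaches the target. Its consecutive
windows are the feasible plans, so arrival and feasibility are proved
together and for the same policy.
\item We identify two restrictions without which the statement in
\cite{source} is false. The sampling bound must depend on the terminal
barrier value, as it does inside the original proof. Also, once a prediction
reaches the target, one must either stop it there or assume that the
terminal set can be maintained from there, as the original proof tacitly
does. Theorem~\ref{thm:main} covers both choices.
\end{itemize}

The ingredients are known. Freezing a decrease condition at the sample is
the sample-and-hold argument of Clarke, Ledyaev, Sontag and Subbotin
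\cite{clss}. Breeden, Garg and Panagou \cite[Lemma~3]{breeden} replace an
exponential drift bound by a speed bound. Extending a feasible plan by the
terminal feedback, without appeal to optimality, goes back to
\cite{michalska,scokaert}, and the logarithmic arrival bound is the one in
\cite{ren}. Our proof combines these ideas and invokes none of those
results.

\textit{Notations:} $\mathbb{N}=\{0,1,\dots\}$, and $|\cdot|$ is the
Euclidean norm. The sampling period is $T>0$, the horizon is $N\ge1$, and
$x_k=x(kT)$. To \emph{hold} an input is to apply it unchanged for one
period.

\section{Preliminary}

The plant is
\begin{equation}\label{eq:sys}
\dot x=F(x,u):=f(x)+g(x)u,\qquad y=h(x),
\end{equation}
with $x\in\X\subset\mathbb{R}^n$, $u\in\Uset\subseteq\mathbb{R}^m$, locally
Lipschitz $f,g$ and smooth $h$. The safe set is $\XS=\{\psi(y)>0\}$ and the
target is $\XT=\{\phi(y)<0\}$, with $\psi,\phi$ of class $\mathcal{C}^1$.
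Given a $\mathcal{C}^1$ function $\Psi$ on $\X$, write
\begin{gather*}
D(x,u)=\nabla\Psi(x)\cdot F(x,u),\\
\Omega_c=\{x\in\X:\Psi(x)>c\},\qquad \XRA=\Omega_0 .
\end{gather*}

\begin{assumption}\label{as:main}
The domain $\X$ is compact, and solutions do not leave it while $\Psi>0$.
Moreover $\XRA\subseteq\XS$, and there are $\lambda>0$ and a bounded map
$\kappa:\XRA\setminus\XT\to\Uset$ with
\begin{equation}\label{eq:ecgbf}
D(x,\kappa(x))\ge\lambda\Psi(x),\qquad x\in\XRA\setminus\XT .
\end{equation}
\end{assumption}

The sampling analysis of \cite{source} also takes the state to evolve in a
compact domain under a bounded feedback. Section~\ref{sec:set} checks the
remaining conditions for the terminal set used there.

\begin{problem}
Find a sampled-data policy with values in $\Uset$ that achieves the
\emph{reach-avoid objective}: for some $\tau$, $x(\tau)\in\XT$ and
$x(t)\in\XS$ on $[0,\tau]$. The policy should also preserve the feasibility
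of the MPC problem \cite[(12)]{source}, which at step $k$ is
\begin{equation}\label{eq:mpc}
\begin{aligned}
&\min_{u_0,\dots,u_{N-1}\in\Uset}\ J(x_k,u_0,\dots,u_{N-1})\\
&\text{s.t. }
\begin{cases}
\dot{\hat x}=F(\hat x,u_j)\text{ on }[jT,(j+1)T),\\
\hat x(0)=x_k,\quad \hat x(s)\in\XS\text{ on }[0,NT],\\
\hat x(NT)\in\XRA .
\end{cases}
\end{aligned}
\end{equation}
We call $(u_0,\dots,u_{N-1})$ a \emph{plan} and $\hat x(NT)$ its
\emph{terminal state}. The cost $J$ is arbitrary.
\end{problem}

The task ends at the target, and \cite[Definition~1]{source} requires
feasibility only until then. The next definition applies the same convention
to predictions.

\begin{definition}[Stopped problem]
The \emph{stopped problem} accepts every feasible plan of \eqref{eq:mpc}. It
also accepts a plan if, for some $s\le NT$, the prediction stays in $\XS$ on
$[0,s]$ and $\hat x(s)\in\XT$.
\end{definition}

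\section{Recursively Feasible Reach-avoid MPC}

Section~\ref{sec:set} connects Assumption~\ref{as:main} with the
backstepping design. Section~\ref{sec:mpc} contains the whole proof of the
guarantees and uses only Assumption~\ref{as:main}.

\subsection{The Input-Constrained Reach-avoid Set}\label{sec:set}

We recall the computation of \cite{backstepping}. The theorem of
\cite{source} presupposes a successful design. This is a virtual control
$\alpha_1(y)$ with $\nabla\psi\cdot\alpha_1\ge\lambda\psi$ on
$\XS\setminus\XT$, whose backstepping feedback $\kappa$ is well defined and
takes values in $\Uset$ there.

Fix an output $y_i$ of relative degree $\gamma$ and suppress the index $i$.
With gains $\mu_l>0$, set $p_0=-\partial\psi/\partial y_i$, $e_\gamma=0$,
and for $1\le l<\gamma$
\begin{gather*}
e_l=y^{(l)}-\alpha_l,\qquad p_l=e_l/\mu_l,\\
\alpha_{l+1}=\dot\alpha_l-\mu_lp_{l-1}+\tfrac{\lambda}{2}e_l .
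\end{gather*}
The feedback enforces $y^{(\gamma)}=\alpha_\gamma$. Hence
$\dot y=\alpha_1+e_1$ and
\[
p_l\dot e_l=p_le_{l+1}-p_{l-1}e_l+\lambda e_l^2/(2\mu_l).
\]
Let $\Psi=\psi-\sum_{i,l}e_l^2/(2\mu_l)$. The sum over $l$ telescopes,
leaving $\dot\Psi-\lambda\Psi=\nabla\psi\cdot\alpha_1-\lambda\psi$. Since
also $\Psi\le\psi$, we obtain $\XRA\subseteq\XS$ and \eqref{eq:ecgbf}.

\subsection{Reach-avoid and Feasibility Guarantees}\label{sec:mpc}

The only effect of a short hold is that $\Psi-c$ takes the place of $\Psi$.

\begin{lemma}\label{lem:hold}
Under Assumption~\ref{as:main}, for every $c>0$ there is $T^*(c)>0$ such
that, for all $z\in\Omega_c\setminus\XT$ and $0\le t\le T^*(c)$, the
solution from $z$ with constant input $\kappa(z)$ satisfies
\begin{equation}\label{eq:growth}
\Psi(x(t))-c\ \ge\ (1+\lambda t)\,(\Psi(z)-c).
\end{equation}
\end{lemma}

\begin{proof}
Let $B$ be a closed ball containing the values of $\kappa$. On the compact
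set $\X\times B$ we have $|F|\le M$ for some $M>0$, and $D$ is uniformly
continuous. Choose $T^*(c)$ so that $|D(x,u)-D(z,u)|\le\lambda c$ whenever
$u\in B$ and $|x-z|\le MT^*(c)$. As long as $t\le T^*(c)$ and $\Psi$ has
stayed positive, $|x(t)-z|\le MT^*(c)$, so
\[
\frac{d}{dt}\Psi(x(t))\ge D(z,\kappa(z))-\lambda c
\ge\lambda(\Psi(z)-c)>0 .
\]
Thus $\Psi$ cannot reach zero, and integrating this constant bound gives
\eqref{eq:growth}.
\end{proof}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold. Suppose that \eqref{eq:mpc} has a
feasible plan at $k=0$ with terminal state $z$, and that $T\le T^*(c)$ for
some $c\in(0,\Psi(z))$. Then there is a sampled-data policy with values in
$\Uset$ that has the following properties.
\begin{enumerate}
\item[(i)] The state stays in $\XS$ on $[0,KT]$ and $x_K\in\XT$, where
\[
N\le K\le N+\log_{1+\lambda T}\frac{\max_{\X}\Psi-c}{\Psi(z)-c}.
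\]
\item[(ii)] Problem \eqref{eq:mpc} is feasible for $k\le K-N$, and the
stopped problem is feasible for every $k\le K$.
\item[(iii)] Suppose also that from each point of $\Omega_c\cap\XT$, holding
some input in $\Uset$ keeps the state in $\XS$ and brings it to $\Omega_c$.
Then \eqref{eq:mpc} is feasible for every $k\in\mathbb{N}$, and the state
never leaves $\XS$.
\end{enumerate}
\end{theorem}

\begin{proof}
Apply the initial plan, which leads safely to $x_N=z\in\Omega_c$. From then
on hold $\kappa(x_k)$, as long as $x_k\notin\XT$. By Lemma~\ref{lem:hold},
each such hold stays in $\Omega_c\subseteq\XS$ and multiplies $\Psi-c$ by at
least $1+\lambda T$. Since $\Psi$ is bounded, this ends at a step $K$ as in
(i).

For $k\le K-N$, the $N$ inputs applied from step $k$ on lead safely from
$x_k$ to $x_{k+N}\in\Omega_c$. They therefore form a feasible plan. For
$K-N<k\le K$, the remaining inputs, padded arbitrarily, lead safely to
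$\XT$ within the horizon. This proves (ii).

For (iii), continue past step $K$, holding $\kappa(x_k)$ when
$x_k\notin\XT$ and the assumed input otherwise. The trajectory stays safe
and $x_k\in\Omega_c$ for all $k\ge N$. So every window of $N$ consecutive
inputs is a feasible plan.
\end{proof}

\begin{remark}[Re-optimization]
Like \cite[Theorem~2]{source}, the theorem asserts that a policy exists. One
may also optimize at each step, using a progress constraint as in
\cite{ren}. At step $k$, apply the first input of any feasible plan whose
terminal state $z_k$ satisfies
\[
\Psi(z_k)-c\ge(1+\lambda T)^k(\Psi(z)-c).
\]
If $z_k\notin\XT$, then deleting that input and appending $\kappa(z_k)$
gives such a plan at step $k+1$, by \eqref{eq:growth}. Hence some $z_k$ lies
in $\XT$. Executing that plan and continuing as above gives (i)--(iii).
\end{remark}

\begin{remark}[The sampling condition of \cite{source}]\label{rem:source}
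Lemma~2 of \cite{source} states only that a sampling bound exists. Its proof
selects one by the test $\beta(T^*)<\lambda\Psi(x_k)$, which depends on the
barrier value, as $T^*(c)$ does. The two bounds may differ numerically, but
no case is lost. Safe arrival and (ii) need only a held trajectory from $z$
that stays in $\XRA$ until it is in $\XT$ at some time $\tau$, with $K$
replaced by $\tau/T$. The Appendix shows that the test supplies such a
trajectory. The proof of \cite[Theorem~2]{source} further takes the held
feedback to be admissible, to be safe and to end in $\XRA$ from every point
of $\XRA$, including points of $\XT$. If this is granted, the trajectory
continues forever and all its windows are feasible, as in (iii).
\end{remark}

\section{Examples}

The two systems below show that the restrictions in Theorem~\ref{thm:main}
cannot be dropped. In both, $\X=\{|x|\le2\}$, $y=x$ and
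$\Psi=\psi=1-|x|^2$, so $\XRA=\XS=\{|x|<1\}$. The unique maximizer of $\psi$
lies in the target, as \cite[Assumption~1]{source} requires.

\begin{example}[The extra hypothesis in (iii)]
Let $\dot x=u$ with $\Uset=[1,2]$ and $\XT=\{x>-\frac12\}$. The feedback
$\kappa=1$ gives $D=-2x\ge1\ge\Psi$ on $\XRA\setminus\XT$, so
Assumption~\ref{as:main} holds with $\lambda=1$.

Take $NT=\frac74$ with $N$ so large that $T<\min\{\frac18,T^*(\frac18)\}$,
and let $x_0=-\frac78$. The constant plan $u=1$ is feasible and ends at
$z=\frac78$, where $\Psi(z)>\frac18$. So our sampling condition holds. The
test of \cite{source} holds as well, since holding a constant feedback
causes no error.

Because $u\ge1$, problem \eqref{eq:mpc} is infeasible whenever
$x_k\ge-\frac34$. Each step moves the state to the right by at least $T$ and
by less than $\frac14$. Under every policy, some sample therefore falls in
$[-\frac34,-\frac12)$. Thus the unstopped problem becomes infeasible even
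before the state enters the target, however small $T$ is.
\end{example}

\begin{example}[The dependence of $T^*$ on $c$]
Identify $\mathbb{R}^2$ with $\mathbb{C}$ and let
\[
\dot x=(1+\mathrm{i})x+u,\quad \Uset=\{|u|\le1\},\quad
\XT=\{|x|<\tfrac12\}.
\]
The feedback $\kappa(x)=-\frac12(3-|x|^2)x$ is admissible on $\XS$ and gives
$D=|x|^2\Psi$. So Assumption~\ref{as:main} holds with $\lambda=\frac14$.

Fix any $T\le\frac14$ and any $N$. The samples obey
\[
x_{k+1}=e^{(1+\mathrm{i})T}x_k+bu_k,\qquad
b=\int_0^Te^{(1+\mathrm{i})s}\,ds .
\]
Put $\rho=|b|/(e^T-1)$. Taking real parts gives $\rho\ge\cos T$, and the
strict triangle inequality gives $\rho<1$. If $|x_k|>\rho$, then
\begin{equation}\label{eq:escape}
|x_{k+1}|-\rho\ge e^T(|x_k|-\rho),
\end{equation}
with equality for a suitable $u_k$ of modulus one.

Choose $x_0$ with $0<|x_0|-\rho<e^{-NT}(1-\rho)$. The inputs that give
equality lead to $|x_N|<1$. Since $\frac{d}{dt}|x|\ge|x|-1$, a trajectory
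that leaves $\XS$ never returns, so this plan is feasible. On the other
hand, \eqref{eq:escape} forces every sampled-data policy to leave $\XS$. It
also gives $|x(t)|>\rho-T\ge\cos T-T>\frac12$ throughout, so the target is
never reached. Hence no single sampling bound works for all initially
feasible states.
\end{example}

\section{Conclusion}

When sampling is fast relative to the terminal barrier value, each hold of
the terminal feedback from outside the target multiplies $\Psi-c$ by at
least $1+\lambda T$. Appending such holds to one feasible plan gives safe
arrival, and the windows of that trajectory give recursive feasibility of
the stopped problem. Feasibility of the unstopped problem at all steps needs
a condition inside the target, which the ECGBF inequality does not supply.

\section*{Appendix}

\subsection*{Details for Remark~\ref{rem:source}}

This comparison is not used in the proof of Theorem~\ref{thm:main}. It
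follows the estimate in \cite{source}. As there, let $\kappa$ be Lipschitz
on $\X$. Let $L$ satisfy
\[
|D(x,\kappa(x))-D(x,\kappa(x'))|\le L|x-x'|,
\]
let $\ell>0$ be a Lipschitz constant of $F(\cdot,u)$ for all values $u$ of
$\kappa$, and put $v_k=|F(x_k,\kappa(x_k))|$. Consider the held feedback
started at $x_N=z$. The test asks that $T<T^*$ and that, at the samples
before arrival,
\[
\beta_k(T^*)<\lambda\Psi(x_k),\qquad
\beta_k(t):=Lv_k\,\frac{e^{\ell t}-1}{\ell}.
\]
(The formula for $\beta$ printed in \cite{source} has a bound on $|\kappa|$
where the preceding display has the Lipschitz constant of $\kappa$. The
estimate requires the latter.)

Put $q=T/T^*<1$. The arc length $s(t)$ travelled in time $t\le T$ from $x_k$
satisfies $\dot s\le v_k+\ell s$, so $e^{-\ell t}(v_k+\ell s)$ is
nonincreasing. Together with the convexity of $\beta_k$, this gives
\[
Ls\le\beta_k(T)\le q\,\beta_k(T^*)<q\lambda\Psi(x_k).
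\]
While the state is in $\XRA\setminus\XT$, inequality \eqref{eq:ecgbf}
therefore yields $\dot\Psi\ge\lambda\Psi-q\lambda\Psi(x_k)$. The right side
is positive at the level $\Psi(x_k)$, so $\Psi$ cannot fall below that
level. By induction on $k$, $\dot\Psi\ge(1-q)\lambda\Psi(z)>0$ until
arrival. Since $\Psi$ is bounded, the state reaches $\XT$ in finite time
without leaving $\XRA$.

\end{document}
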